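\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lmin}{\lambda_{min}}
\newcommand{\bd}{\partial\Omega}

\begin{document}
\title{A Lower Bound for Double Layer Estimates on Norms of Functions of a Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double layer bounds on $\|f(A)\|$ studied in [A.~Greenbaum and N.~Wellen,
Linear Algebra Appl., 694 (2024), pp.~52--77], and improved in 2026 by Crouzeix
and Greenbaum, often turn out to be no better than the bound from the Cauchy
integral formula. We determine how much better they can be. If $A$ is $n$ by $n$
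and $\Omega$ is a bounded convex open set containing its spectrum, then the double
layer constant lies below the Cauchy constant by at most $14n$ plus the Cauchy
constant of a normal matrix with the same eigenvalues. Moreover, it equals
$\frac{1}{2\pi}\int_{\bd}(\|(\zeta I-A)^{-1}\|^2-\dist(\zeta,\Sp(A))^{-2})^{1/2}|d\zeta|$
up to an error $O(n)$ that is uniform in $A$ and $\Omega$. Examples show that the
order $n$ cannot be lowered, whatever the region and the eigenvalues. For
nonconvex regions the estimates hold with $n$ multiplied by the angle variation of
the boundary. We also bound, with the sharp order, the area of the part of a
pseudospectrum in which the numerical range of the resolvent is not close to a
disk about the origin of radius half its norm.
\end{abstract}

\paragraph{Mathematical subject classifications\,:} 47A25 ; 47A30 ; 15A60

\noindent{\bf Keywords\,:} numerical range, spectral set, resolvent, pseudospectrum

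\section{Introduction}
Let $A$ be an $n$ by $n$ complex matrix, let $\|\cdot\|$ be the 2-norm, and let
$\Omega$ be a bounded open set containing the spectrum $\Sp(A)$. The closure of
$\Omega$ is called a $K$-spectral set for $A$ if
$\|f(A)\|\le K\sup_\Omega|f|$ for every rational function $f$ bounded in $\Omega$.
Write $R(\zeta)=(\zeta I-A)^{-1}$. When $\bd$ is rectifiable, the Cauchy integral
formula supplies the constant
\begin{equation}
K_C=\frac{1}{2\pi}\int_{\bd}\|R(\zeta)\|\,ds . \label{KC}
\end{equation}
A second source of constants is the double layer kernel $\mu(\zeta,A)$, which is
$\frac1\pi$ times the Hermitian part of $\omega R(\zeta)$, where $\omega$ is the
outward unit normal. This kernel is behind the proof in \cite{CP} that the
numerical range $W(A)$ is a $(1+\sqrt2)$-spectral set, a constant since lowered to
$2$ in \cite{Jin,LS}. Following \cite{CGL,CG}, Greenbaum and Wellen \cite{GW} used
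its smallest eigenvalue to compute a constant $K_{GW}$ for general regions. The
argument of Lorist and Schwenninger \cite{LS}, as applied by Crouzeix and Greenbaum
\cite{CG26}, now shows that one may take $K$ to be
\begin{equation}
\rho=2-\int_{\bd}\lmin(\mu(\zeta,A))\,ds \label{rho}
\end{equation}
whenever $\rho\ge2$. This is about half of $K_{GW}$ when it is large.

It was hoped that such constants would be much smaller than (\ref{KC}). In the
highly nonnormal examples of \cite{GW}, however, $K_{GW}$ was larger than $K_C$,
sometimes by a factor close to $2$. The partial explanation given there is that
near a simple ill-conditioned eigenvalue the resolvent resembles a rank one matrix
whose left and right singular vectors are almost orthogonal. The authors noted
that they had no complete explanation and suggested a quantitative study of where
the phenomenon occurs. Regions in which the resolvent is nearly of rank one were
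then studied in \cite{GKS}, and \cite[Section 4.5]{CG26} argues that
$\rho\approx K_C+2$ on such regions when the singular vectors are almost
orthogonal. This leaves open the possibility that for other matrices and regions
the double layer constant gains a large factor.

We show that the gain is at most an additive term that does not depend on the
nonnormality of $A$. Let $d(\zeta)=\dist(\zeta,\Sp(A))$, and let
\begin{equation}
K_N=\frac{1}{2\pi}\int_{\bd}\frac{ds}{d(\zeta)} \label{KN}
\end{equation}
be the Cauchy constant of a normal matrix with the same eigenvalues. Let $V$,
assumed finite, be $\frac{1}{2\pi}$ times the largest total variation of
$\arg(\zeta-\xi)$ along $\bd$, over all points $\xi$. For convex regions $V=1$.
We prove the lower bound
\begin{equation}
\rho\ \ge\ K_C-K_N-14\,nV \label{introlower}
\end{equation}
and the formula
\begin{equation}
\rho=\frac{1}{2\pi}\int_{\bd}\sqrt{\|R(\zeta)\|^2-d(\zeta)^{-2}}\,ds+O(nV),
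\label{introformula}
\end{equation}
in which the implied constant is absolute. Thus, whenever $K_C$ is large compared
with $K_N+nV$, the ratio $\rho/K_C$ is close to $1$ and $K_{GW}/K_C$ is close to
$2$. Nothing is assumed about the eigenvectors of $A$ or the smaller singular
values of the resolvent. Neither error term in (\ref{introlower}) can be
dispensed with: for a convex region and any $n\geq 2$ prescribed eigenvalues, the
supremum of $K_C-\rho$ lies between $\max(K_N,n)-2$ and $K_N+14n$.

The mechanism is that the resolvent of every matrix nearly satisfies a quadratic
equation $R^2=aR$, with a residual whose boundary integral is controlled by $n$
and $V$ alone. Since $R^2=-R'$, this is a relative of Spijker's lemma
\cite{Spijker,WT} and of Bernstein inequalities for rational functions \cite{BE}.
Those results are scalar and bound a derivative by a supremum, or in the spherical
metric. Here we need a matrix estimate relative to the local size of $\|R\|$, with
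no further loss from the dimension. It is known that a nonscalar matrix satisfying
a quadratic equation has an elliptical numerical range \cite{TW}, and that the
numerical radius of $X$ is close to $\|X\|/2$ when $X^2$ is small
\cite{Kittaneh}. We will need a version of these facts with an error linear in
the residual.

The paper is arranged as follows. Section \ref{previous} fixes notation and
recalls the double layer bounds. Section \ref{quadratic} establishes the
approximate quadratic equation and its algebraic consequences. In section
\ref{relation} we prove (\ref{introlower}) and (\ref{introformula}), and we
estimate the area of the set where the numerical range of the resolvent is far
from a disk. Section \ref{examples} contains examples showing that the estimates
have the right order, and section \ref{summary} lists what remains open.

\section{Results from \cite{CG}, \cite{GW}, and \cite{CG26}} \label{previous}

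\subsection{Notation}
From now on $n$ denotes the degree of the minimal polynomial
$q(z)=\prod_{j=1}^n(z-\lambda_j)$ of $A$. This is at most the order of $A$, so the
estimates in the introduction follow from those below. Inner products are linear
in the first variable, $w(\cdot)$ is the numerical radius, and $C$ denotes an
absolute constant that may change from line to line.

A {\em region} is a bounded open set $\Omega$ whose boundary consists of finitely
many disjoint rectifiable Jordan curves, positively oriented with respect to
$\Omega$ and parametrized by arc length $s$. We always assume
$\Sp(A)\subset\Omega$. With $\omega=\zeta'(s)/i$, put
\[
\mu(\zeta,\xi)=\frac1\pi\re\frac{\omega}{\zeta-\xi}
=\frac1\pi\frac{d}{ds}\arg(\zeta(s)-\xi),\qquad
\mu(\zeta,A)=\frac{1}{2\pi}\bigl(\omega R(\zeta)+\bar\omega R(\zeta)^*\bigr).
\]
We abbreviate $\lmin(\mu(\zeta,A))$ to $\lmin(\zeta)$. The angle variation
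\begin{equation}
V=\sup_{\xi\notin\bd}\ \frac12\int_{\bd}|\mu(\zeta,\xi)|\,ds \label{V}
\end{equation}
is assumed finite. By Fatou's lemma the integral is at most $2V$ for $\xi\in\bd$
as well. Since $\int_{\bd}\mu(\zeta,\xi)\,ds=2$ for $\xi\in\Omega$, we have
$V\ge1$. Equality holds for convex regions, and $V\le m+1$ for a convex region
with $m$ disks removed.

We will use the following consequence of (\ref{V}). For any disk
${\cal D}(\xi_0,T)$ of center $\xi_0$ and radius $T$,
\begin{equation}
\mbox{length}\bigl(\bd\cap{\cal D}(\xi_0,T)\bigr)\le2\pi^2VT. \label{length}
\end{equation}
To see this, integrate $\int_{\bd}|\mu(\zeta,\xi)|\,ds\le2V$ with respect to area
over $\xi\in{\cal D}(\xi_0,2T)$, and note that the integral of $|\mu(\zeta,\xi)|$
over $\xi\in{\cal D}(\zeta,T)$ is $4T/\pi$.

\subsection{The Double Layer Bounds}
The constant computed in \cite[Section 3.2]{GW} is
$K_{GW}=\hat c_2+\sqrt{\hat c_2^{\,2}+\hat c_1}$, where
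\[
\hat c_1=\operatorname*{ess\,sup}_{\zeta_0\in\bd}\int_{\bd}|\mu(\zeta,\zeta_0)|\,ds,
\qquad
\hat c_2=1+\int_{\bd}\max(0,-\lmin(\zeta))\,ds .
\]

\begin{theorem}[{\cite[Theorem 2]{CG}, \cite{GW}, \cite[Theorem 1]{CG26}}]
\label{thm:known}
The closure of $\Omega$ is a $K$-spectral set for $A$ with $K=K_{GW}$, and also
with $K=\max(\rho,1+\sqrt{\rho/2})$.
\end{theorem}

Both methods add a function $\gamma(s)I$ to $\mu(\zeta(s),A)$ to make it positive
semidefinite. The values above correspond to the best choices of $\gamma$, so a
lower bound for them applies to every other choice.

The two constants are simply related. We have $\hat c_1\le2V$ and
$\hat c_2=\rho-1+\int_{\bd}\max(0,\lmin)\,ds$. Testing $\mu(\zeta,A)$ on an
eigenvector of $A$ gives $\lmin(\zeta)\le\mu(\zeta,\lambda_1)$, so the last
integral is at most $2V$. Hence
\begin{equation}
2\rho-2\le K_{GW}\le2\rho+6V, \label{GWrho}
\end{equation}
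and it will be enough to study $\rho$.

\section{A Quadratic Equation for the Resolvent} \label{quadratic}
For a nonzero matrix $X$ let $\sigma=\|X\|$, and choose unit vectors $u,v$ with
$Xv=\sigma u$ and $X^*u=\sigma v$. Define
\begin{equation}
c=\langle u,v\rangle,\qquad a=\sigma c,\qquad
\beta=\frac{\|X^2-aX\|}{\sigma},\qquad g=-\lmin(X+X^*). \label{defs}
\end{equation}
Multiplying $X$ and $u$ by a number of modulus one leaves $|a|$ and $\beta$
unchanged. Since $\langle X^2v,u\rangle=\sigma a$, every scalar $a'$ satisfies
\begin{equation}
|a-a'|\le\frac{\|X^2-a'X\|}{\sigma},\qquad
\beta\le\frac{2\|X^2-a'X\|}{\sigma}. \label{othera}
\end{equation}
When $X=\omega R(\zeta)$, the spectral radius of $X$ is $1/d(\zeta)$ and
$g=-2\pi\lmin(\zeta)$.

\subsection{Bounding the Residual}
The function $P(z)=q(z)R(z)$ is a matrix polynomial of degree $n-1$ with leading
coefficient $I$. It has no zeros, because $q$ is minimal. Therefore
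$U(z)=\log\|P(z)\|$ is a locally Lipschitz subharmonic function, and
$U(z)=(n-1)\log|z|+o(1)$ at infinity. Let $\nu=\frac{1}{2\pi}\Delta U$ be its
Riesz measure. Jensen's formula,
\begin{equation}
\frac{1}{2\pi}\int_0^{2\pi}U(\zeta+Te^{i\theta})\,d\theta-U(\zeta)
=\int\log^+\frac{T}{|\zeta-\xi|}\,d\nu(\xi), \label{jensen}
\end{equation}
shows that $\nu$ has total mass $n-1$. The Hadamard representation of subharmonic
functions of order less than one \cite[Section 4.2]{HK} gives, for all $\zeta$ and
$z$,
\begin{equation}
U(\zeta+z)-U(\zeta)=\int\log\left|1+\frac{z}{\zeta-\xi}\right|d\nu(\xi).
\label{hadamard}
\end{equation}
For $\zeta\notin\Sp(A)$ and $|\omega|=1$, put
\[
\Phi_0=\int\left|\re\frac{\omega}{\zeta-\xi}\right|d\nu(\xi),\qquad
\Phi_1=\sum_{j=1}^n\left|\re\frac{\omega}{\zeta-\lambda_j}\right|,\qquad
b=\sum_{j=1}^n\frac{\omega}{\zeta-\lambda_j}.
\]
When $\omega$ is the normal to $\bd$, it follows from (\ref{V}) that
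\begin{equation}
\frac{1}{2\pi}\int_{\bd}\Phi_0\,ds\le(n-1)V,\qquad
\frac{1}{2\pi}\int_{\bd}\Phi_1\,ds\le nV. \label{Phiint}
\end{equation}

\begin{lemma} \label{lem:residual}
Let $\zeta\notin\Sp(A)$ and $|\omega|=1$, and suppose that
\begin{equation}
\int\frac{d\nu(\xi)}{|\zeta-\xi|}<\infty. \label{finite}
\end{equation}
Then the quantities (\ref{defs}) for $X=\omega R(\zeta)$ satisfy
\[
\beta\le2\Phi_0,\qquad|\re a|\le\Phi_0+\Phi_1 .
\]
\end{lemma}

\begin{proof}
For a real function $h$ on the imaginary axis, define
\[
L[h]=\frac1\pi\int_0^\infty\frac{h(iy)+h(-iy)-2h(0)}{y^2}\,dy .
\]
If $h_1\le h_2$ with equality at $0$, then $L[h_1]\le L[h_2]$. For
$h(z)=\log|1+\tau z|$ we have
\begin{equation}
L[h]=\frac1\pi\int_0^\infty\frac{\log|1+\tau^2y^2|}{y^2}\,dy=|\re\tau| .
\label{Ltau}
\end{equation}
This is elementary for $\tau>0$, and it extends to all $\tau$ by harmonic
continuation to $\re\tau>0$, continuity, and symmetry. The integral of the
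absolute value of the integrand is at most $C|\tau|$, since
$|1-|\tau|^2y^2|\le|1+\tau^2y^2|\le1+|\tau|^2y^2$. Writing a scalar polynomial
with $p(0)\ne0$ as $p(0)\prod_j(1+\tau_jz)$, we obtain
\begin{equation}
\left|\re\frac{p'(0)}{p(0)}\right|\le\sum_j|\re\tau_j|=L[\log|p|]. \label{Lp}
\end{equation}

Let $Q(z)=\omega P(\zeta+\omega z)/q(\zeta)$. Then $Q(0)=X$ and, since $R'=-R^2$,
we have $Q'(0)=bX-X^2$. By (\ref{hadamard}), (\ref{Ltau}), and Fubini's theorem,
which applies because of (\ref{finite}),
\[
L[\log\|Q\|]=\Phi_0 .
\]
Fix vectors $x,x'$ with $\|x\|\,\|x'\|<1$, and set
\[
p_0(z)=\langle Q(z)v,u\rangle,\qquad p_1(z)=\langle Q(z)x,x'\rangle .
\]
Then $p_0(0)=\sigma>|p_1(0)|$ and $p_0'(0)=\sigma(b-a)$. For every $z$,
\[
\frac{1}{2\pi}\int_0^{2\pi}\log|p_0(z)+e^{i\theta}p_1(z)|\,d\theta
=\log\max(|p_0(z)|,|p_1(z)|)\le\log\|Q(z)\|,
\]
with equality at $z=0$. Apply $L$ to this inequality. The reciprocals of the zeros
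of $p_0+e^{i\theta}p_1$ are bounded uniformly in $\theta$, so $L$ may be moved
inside the average. From (\ref{Lp}) we get
\[
\frac{1}{2\pi}\int_0^{2\pi}|\re\phi(e^{i\theta})|\,d\theta\le\Phi_0,
\qquad\mbox{where}\qquad
\phi(\alpha)=\frac{p_0'(0)+\alpha p_1'(0)}{p_0(0)+\alpha p_1(0)} .
\]
The function $\phi$ is analytic on the closed unit disk, so the first two Fourier
coefficients of $\re\phi$ give $|\re\phi(0)|\le\Phi_0$ and $|\phi'(0)|\le2\Phi_0$.
Finally,
\[
\phi(0)=b-a,\qquad
\phi'(0)=\frac{p_1'(0)-(b-a)p_1(0)}{\sigma}
=\frac{\langle(aX-X^2)x,x'\rangle}{\sigma}.
\]
Taking the supremum over $x,x'$ and using $|\re b|\le\Phi_1$ completes the proof.
\end{proof}

\subsection{Consequences of a Small Residual}
The next lemma holds for any matrix. Part (a) shows that $|a|$ is determined by
the eigenvalues, up to an error governed by $\beta$. Parts (c) and (d) locate the
leftmost point of the numerical range.

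\begin{lemma} \label{lem:algebra}
Let $X\ne0$ have spectral radius $r$, and use the notation (\ref{defs}).
\begin{enumerate}
\item[(a)] $\bigl||a|^2-r^2\bigr|\le4\beta\sigma$.
\item[(b)] Suppose that $a\ne0$ and $\delta:=4\beta\sigma/|a|^2<1$. Then $X$ has a
spectral projector $\Pi\ne0$ such that the restriction of $X-aI$ to the range of
$\Pi$, and that of $X$ to its kernel, have norm at most $|a|\delta/2$. Both
$\|\Pi\|$ and $\|I-\Pi\|$ are at most
$\frac12\bigl(1+\frac{1+2\sigma/|a|}{1-\delta}\bigr)$.
\item[(c)] $g\ge\sigma-|a|^2/\sigma-\beta-2\max(\re a,0)$.
\item[(d)] If $|a|\le\sigma/2$, then
\[
\left|g-\sqrt{\sigma^2-(\im a)^2}+\re a\right|\le5\beta
\qquad\mbox{and}\qquad|g-\sigma|\le|a|+5\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E=X^2-aX$, so that $\|E\|=\beta\sigma$.

We begin with (b), using the standard correction of an approximate idempotent.
The matrix $Y=I-2X/a$ satisfies $Y^2=I+4E/a^2$. The binomial series gives a square
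root $G$ of $Y^2$ that commutes with $X$ and satisfies
$\|G-I\|\le1-\sqrt{1-\delta}\le\delta$. Then $(YG^{-1})^2=I$, so
$\Pi=\frac12(I-YG^{-1})$ is a projector commuting with $X$, and the bounds on
$\|\Pi\|$ and $\|I-\Pi\|$ follow. On the range of $\Pi$ we have
$X-aI=\frac a2(G-I)$, and on its kernel $X=-\frac a2(G-I)$. The disks of radius
$|a|\delta/2$ about $a$ and $0$ are disjoint, so $\Pi$ is a spectral projector.
If $\Pi$ were zero we would have $\sigma\le|a|\delta/2$, contrary to
$|a|\le\sigma$.

For (a), each eigenvalue $z$ of $X$ satisfies $|z||z-a|\le\beta\sigma$. If
$r\ge|a|$, it follows that $r^2-|a|^2\le2r(r-|a|)\le2\beta\sigma$. The inequality
$|a|^2-r^2\le4\beta\sigma$ is trivial unless (b) applies. In that case
$r\ge|a|(1-\delta/2)$, and so $r^2\ge|a|^2(1-\delta)=|a|^2-4\beta\sigma$.

For (c) and (d), observe that $Xu=X^2v/\sigma=au+f$, where $f=Ev/\sigma$ has norm
at most $\beta$. Since $\langle Xu,u\rangle=\langle u,X^*u\rangle=a$, the vector
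$f$ is orthogonal to $u$. For $|\alpha|=1$ and $x=u-\alpha v$ we therefore have
\[
\|x\|^2=2\re(1-\bar\alpha c),\qquad
\langle Xx,x\rangle=\sigma(c-\alpha)(1-\bar\alpha c)-\bar\alpha\langle f,v\rangle .
\]
Because $g\|x\|^2\ge-2\re\langle Xx,x\rangle$, this gives
\begin{equation}
g\re(1-\bar\alpha c)\ge\sigma\re\bigl[(\alpha-c)(1-\bar\alpha c)\bigr]-\beta .
\label{test}
\end{equation}

Write $c=c'+ic''$ and $D=\sigma-g$. With $\alpha=1$, inequality (\ref{test})
rearranges to
\[
D\le c'(D+\sigma-2\sigma c')+\sigma|c|^2+\beta .
\]
Since $\langle Xv,v\rangle=a$, we also have $D\le\sigma+2\sigma c'$. If $c'\ge0$,
the first term on the right is thus at most $2\sigma c'=2\re a$. If $c'<0$ and
$D\ge0$, that term is negative. If $D<0$ there is nothing to prove. This
establishes (c).

Now let $|c|\le\frac12$ and take $\alpha=\sqrt{1-c''^2}+ic''$. Then
$\re\alpha\ge\sqrt3/2$, and $p=\alpha-c$ is a real number with $p\ge\frac12$. Put
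$g_0=\sigma p=\sqrt{\sigma^2-(\im a)^2}-\re a$. Since
$1-\bar\alpha c=\bar\alpha p$, inequality (\ref{test}) gives
\[
g\ge g_0-\frac{\beta}{p\re\alpha}\ge g_0-3\beta .
\]
For the opposite inequality, suppose that $g>g_0$, and let $x$ be a unit vector
with $(X+X^*)x=-gx$. Applying $X$ and $X^*$ to this equation yields
\[
XX^*x=-(g+a)Xx-Ex,\qquad X^*Xx=-(g+\bar a)X^*x-E^*x .
\]
Taking norms and adding, we find
\[
(|g+a|-\sigma)(\|Xx\|+\|X^*x\|)\le2\beta\sigma .
\]
The second factor is at least $g\ge\sigma/2$. As $g_0+a=\sigma\alpha$, the first
is at least $\re(\bar\alpha(g+a))-\sigma=(g-g_0)\re\alpha$. Hence
$g-g_0\le8\beta/\sqrt3\le5\beta$. The last assertion of (d) follows from
$g_0=|\sigma\alpha-a|$.
\end{proof}

\section{Relation between the $K$ Values from Theorem \ref{thm:known} and from
(\ref{KC})} \label{relation}

In the proofs involving integrals over $\bd$, we may assume that (\ref{finite})
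holds at almost every point of $\bd$. Indeed, the integral in (\ref{finite}) is a
locally integrable function of $\zeta$ in the plane, so by Fubini's theorem almost
every translate of $\Omega$ has this property. Translation does not change $V$,
and the integrands in our statements converge uniformly as the translation tends
to zero. Throughout, $X=\omega R(\zeta)$, so that $\sigma=\|R(\zeta)\|$.

\subsection{A Lower Bound on $\rho$}

\begin{theorem} \label{thm:lower}
For every matrix $A$ and every region $\Omega\supset\Sp(A)$,
\[
\rho\ge K_C-{\cal E}-14\,nV,\qquad\mbox{where}\qquad
{\cal E}=\frac{1}{2\pi}\int_{\bd}\frac{ds}{d(\zeta)^2\|R(\zeta)\|}\le K_N .
\]
\end{theorem}

\begin{proof}
By parts (a) and (c) of Lemma \ref{lem:algebra}, followed by Lemma
\ref{lem:residual},
\[
\sigma-g\le\frac{1}{d^2\sigma}+5\beta+2|\re a|
\le\frac{1}{d^2\sigma}+12\Phi_0+2\Phi_1
\]
almost everywhere on $\bd$. The integral of the left side, divided by $2\pi$, is
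$K_C-\rho+2$. Now use (\ref{Phiint}). The inequality ${\cal E}\le K_N$ holds
because $\sigma\ge1/d$.
\end{proof}

The theorem has content even where the double layer bound is at its best. If
$\Omega$ is convex and contains $W(A)$, then $\lmin\ge0$ and $\rho\le2$, so
\[
K_C\le K_N+14n+2 .
\]
For an $n$ by $n$ matrix, the sharp pointwise inequality
$\|R(\zeta)\|\le\cot(\frac{\pi}{4n})/d(\zeta)$ of Davies and Simon \cite{DS},
valid outside $W(A)$, gives $K_C\le\cot(\frac{\pi}{4n})K_N$. After integration,
then, a factor of order $n$ can be replaced by an additive term of order $n$.

\subsection{A Formula for $\lmin$}

\begin{theorem} \label{thm:formula}
There is an absolute constant $C$ such that, for every matrix $A$ and every region
$\Omega\supset\Sp(A)$,
\begin{equation}
\int_{\bd}\left|\lmin(\mu(\zeta,A))
+\frac{1}{2\pi}\sqrt{\|R(\zeta)\|^2-d(\zeta)^{-2}}\right|ds\le CnV .
\label{formula}
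\end{equation}
\end{theorem}

\begin{proof}
We must estimate the integral of $\Theta=|g-\sqrt{\sigma^2-d^{-2}}|$. There are
three cases.

Suppose first that $|a|\le\sigma/2$. By Lemma \ref{lem:algebra}(a),
\[
\left|\sqrt{\sigma^2-(\im a)^2}-\sqrt{\sigma^2-d^{-2}}\right|
\le\frac{4\beta\sigma+(\re a)^2}{\sigma\sqrt3/2}\le5\beta+|\re a| .
\]
Part (d) of the same lemma then gives $\Theta\le10\beta+2|\re a|$. Suppose next
that $\beta\ge\sigma/64$. Then $\Theta\le3\sigma\le192\beta$. In both cases Lemma
\ref{lem:residual} shows that $\Theta\le C(\Phi_0+\Phi_1)$.

In the remaining case, $|a|>\sigma/2$ and $\beta<\sigma/64$, we will see that one
cluster of eigenvalues dominates the resolvent. Call a nonempty set
$S\subset\Sp(A)$ a {\em cluster} if its diameter is less than its distance from
$\Sp(A)\setminus S$; this includes $S=\Sp(A)$. Two clusters $S,S'$ are nested or
disjoint. Otherwise there would be points $z\in S\cap S'$,
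$z_1\in S\setminus S'$, and $z_2\in S'\setminus S$, and then
$|z-z_1|<|z-z_2|<|z-z_1|$. It follows that there are at most $2n-1$ clusters.

For each nonempty $S\subset\Sp(A)$, fix a point $\lambda_S\in S$. Let $A_1$ and
$A_2$ be the restrictions of $A$ to the range and the kernel of the spectral
projector for $S$, and put
\[
\ell_S^-=\|A_1-\lambda_SI\|,\qquad \ell_S^+=\|(A_2-\lambda_SI)^{-1}\|^{-1},
\]
with $\ell_S^+=\infty$ if $S=\Sp(A)$. These numbers do not depend on $\zeta$.

In the present case Lemma \ref{lem:algebra}(b) applies with $\delta<\frac14$. Its
projector $\Pi$ is the spectral projector of $A$ for some nonempty set $S$, and
$\|\Pi\|$ and $\|I-\Pi\|$ are less than $4$. Moreover,
\[
\|\omega(\zeta I-A_1)^{-1}-aI\|\le\frac{|a|}{8},\qquad
\|(\zeta I-A_2)^{-1}\|\le\frac{|a|}{8}.
\]
Inverting the first relation gives $\|A_1-(\zeta-\omega/a)I\|\le1/(7|a|)$. Thus
$\ell=|\zeta-\lambda_S|$ lies between $6/(7|a|)$ and $8/(7|a|)$, and
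\begin{equation}
\ell_S^-\le\frac{2}{7|a|}\le\frac\ell3,\qquad
\ell_S^+\ge\frac{8}{|a|}-\ell\ge6\ell . \label{scales}
\end{equation}
Consequently $S$ is a cluster, and it contains the eigenvalue nearest to $\zeta$.

Set $\theta=\ell_S^-/\ell+\ell/\ell_S^+\le\frac12$ and
$\tau=\omega/(\zeta-\lambda_S)$. From (\ref{scales}),
\[
\|X-\tau\Pi\|\le4\left(\frac{\ell_S^-}{\ell(\ell-\ell_S^-)}
+\frac{1}{\ell_S^+-\ell}\right)\le\frac{6\theta}{\ell},\qquad
\left|\frac1d-\frac1\ell\right|\le\frac{3\theta}{2\ell}.
\]
With $\kappa=\|\Pi\|<4$ and the inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$,
these estimates give
\[
\left|\sqrt{\sigma^2-d^{-2}}-\frac{\sqrt{\kappa^2-1}}{\ell}\right|
\le\frac{C\sqrt\theta}{\ell}.
\]
In a suitable orthonormal basis,
\[
\Pi=\begin{bmatrix}I&B\\0&0\end{bmatrix},\qquad
\tau\Pi+\bar\tau\Pi^*=\begin{bmatrix}0&\tau B\\\bar\tau B^*&0\end{bmatrix}
+2\re\tau\begin{bmatrix}I&0\\0&0\end{bmatrix},
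\]
where $\|B\|=\sqrt{\kappa^2-1}$. (If $\Pi=I$, the second block row and column are
absent and $\kappa=1$.) Hence
$|g-\sqrt{\kappa^2-1}/\ell|\le2|\re\tau|+12\theta/\ell$, and therefore
$\Theta\le2\Phi_1+C\sqrt\theta/\ell$.

Combining the three cases, we have almost everywhere on $\bd$
\[
\Theta\le C\Bigl(\Phi_0+\Phi_1+\sum_{\mbox{\scriptsize clusters }S}
h_S(|\zeta-\lambda_S|)\Bigr),
\]
where
\[
h_S(\ell)=\frac1\ell\left(\sqrt{\ell_S^-/\ell}+\sqrt{\ell/\ell_S^+}\right)
\quad\mbox{for }\ell_S^-\le\ell\le\ell_S^+,
\]
and $h_S=0$ elsewhere. By (\ref{length}), the integral of $h_S$ over the part of
$\bd$ with $2^j\le|\zeta-\lambda_S|<2^{j+1}$ is at most
$CV\bigl((2^{-j}\ell_S^-)^{1/2}+(2^j/\ell_S^+)^{1/2}\bigr)$. Only integers $j$
with $2^{j+1}>\ell_S^-$ and $2^j\le\ell_S^+$ contribute, so summing the two
geometric series bounds the whole integral of $h_S$ by $CV$. There are fewer than
$2n$ clusters, and (\ref{formula}) now follows from (\ref{Phiint}).
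\end{proof}

Formula (\ref{introformula}) is an immediate consequence. We can also account for
the observation in \cite{GW} that $|\lmin|$ tends to be close to $\frac1\pi$ times
the numerical radius of the resolvent.

\begin{corollary} \label{cor:ratio}
For every matrix $A$ and every region $\Omega\supset\Sp(A)$,
\begin{equation}
\tfrac12{\cal E}-CnV\le K_C-\rho\le{\cal E}+14\,nV, \label{twosided}
\end{equation}
\begin{equation}
\int_{\bd}\left|\,|\lmin(\zeta)|-\frac1\pi w(R(\zeta))\right|ds
\le C\left(K_N+\sqrt{nVK_C}\right). \label{radius}
\end{equation}
Along any sequence of matrices and regions with $K_C/(K_N+nV)\to\infty$, we have
$\rho/K_C\to1$ and $K_{GW}/K_C\to2$, and the left side of (\ref{radius}) is
$o(K_C)$.
\end{corollary}

\begin{proof}
Since $\sigma-\sqrt{\sigma^2-d^{-2}}\ge1/(2d^2\sigma)$, the inequalities
(\ref{twosided}) follow from Theorems \ref{thm:lower} and \ref{thm:formula}. For
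(\ref{radius}), note that $|g-\sigma|\le6|a|+5\beta$. This follows from Lemma
\ref{lem:algebra}(d) when $|a|\le\sigma/2$, and from $|g|\le2\sigma$ otherwise.
It holds for every rotation of $X$, and the largest value of $g$ among these
rotations is $2w(X)$. Therefore
\[
\bigl||g|-2w(X)\bigr|\le12|a|+10\beta\le C\bigl(1/d+\sqrt{\beta\sigma}\bigr),
\]
where we have used Lemma \ref{lem:algebra}(a) and $\beta\le2\sigma$. Now apply
Lemma \ref{lem:residual}, the Cauchy--Schwarz inequality, and (\ref{Phiint}). The
limits follow from (\ref{twosided}), (\ref{radius}), and (\ref{GWrho}).
\end{proof}

In particular, the factor of $4$ by which the argument in \cite[Section 4]{GW}
allows $K_{GW}$ to exceed $K_C$ can be replaced by $2$, for all regions, up to an
additive term $CnV$.

\subsection{Where the Numerical Range of the Resolvent is Close to a Disk}
Say that a nonzero matrix $X$ is {\em $\eta$-circular} if the Hausdorff distance
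from $W(X)$ to the closed disk about the origin of radius $\|X\|/2$ is at most
$\eta\|X\|$. Let $\Lambda_\epsilon=\{\zeta:\|R(\zeta)\|>1/\epsilon\}$ be the
$\epsilon$-pseudospectrum. For a normal matrix its area is at most
$\pi n\epsilon^2$, while for a nonnormal matrix it can be arbitrarily large. The
next theorem shows that the resolvent is nearly circular on all of it, apart from
a set whose area is comparable to the bound for normal matrices. The inner product
in (\ref{area1}) is the one plotted in \cite[Figure 2]{GW}.

\begin{theorem} \label{thm:area}
Let $u(\zeta)$ and $v(\zeta)$ be left and right unit singular vectors for the
largest singular value of $R(\zeta)$. For every matrix $A$ and every $\epsilon>0$,
\begin{equation}
\iint_{\Lambda_\epsilon}|\langle u,v\rangle|^2\,dx\,dy\le\pi n\epsilon^2 .
\label{area1}
\end{equation}
For $0<\eta\le1$, the set of $\zeta\in\Lambda_\epsilon\setminus\Sp(A)$ at which
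$R(\zeta)$ is not $\eta$-circular has area at most $400\,n\epsilon^2/\eta^2$.
\end{theorem}

\begin{proof}
Take $X=R(\zeta)$ in (\ref{defs}). The function $F=1/\sigma$ is the smallest
singular value of $\zeta I-A$, so it is Lipschitz and vanishes on $\Sp(A)$. We
recall the known formula for its gradient (see \cite{BLO}). The inequality
$\|R(z)\|\ge|\langle R(z)v(\zeta),u(\zeta)\rangle|$ is an equality at $z=\zeta$.
Hence, wherever $F$ is differentiable off the spectrum,
$|\nabla\log\sigma|=|\langle R^2v,u\rangle|/\sigma=|a|$, that is,
$|\nabla F|=|c|$.

Since $\log F=\log|q|-U$, we have
$\Delta\log F=2\pi(\sum_j\delta_{\lambda_j}-\nu)$. The gradient of $\log F$ is
locally integrable, so this identity may be tested against the compactly supported
Lipschitz function $\psi=\max(\epsilon^2-F^2,0)$. The result is
\[
2\iint_{\Lambda_\epsilon}|\nabla F|^2=-\iint\nabla\psi\cdot\nabla\log F
=2\pi\left(n\epsilon^2-\int\psi\,d\nu\right)\le2\pi n\epsilon^2,
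\]
which proves (\ref{area1}).

Next we bound $\beta$. Fix $T>0$, and let $N(\zeta)$ denote either side of
(\ref{jensen}). Let $h$ be analytic in ${\cal D}(\zeta,T)$, with real part equal
to the Poisson integral of $U$. Then $\|Pe^{-h}\|\le1$ in this disk and
$\re h(\zeta)=U(\zeta)+N(\zeta)$. Cauchy's estimate gives
\[
\|P'(\zeta)-h'(\zeta)P(\zeta)\|\le\|P(\zeta)\|\,e^{N(\zeta)}/T .
\]
Dividing by $|q(\zeta)|$, we obtain $\|R^2-a'R\|\le\sigma e^N/T$ with
$a'=q'/q-h'$. By (\ref{othera}), $\beta\le2e^N/T$.

The integral of $N$ over the plane is $\frac\pi2(n-1)T^2$, so $N\le\frac12$
outside a set of area at most $\pi nT^2$. Choose
$T=\frac{20}{3}\sqrt e\,\epsilon/\eta$. Then
$\beta\le\frac{3}{10}\eta\sigma$ on $\Lambda_\epsilon$, outside a set of area at
most $121\pi n\epsilon^2/\eta^2$. By (\ref{area1}), we have $|a|\le\eta\sigma/2$
on $\Lambda_\epsilon$ outside a set of area at most $4\pi n\epsilon^2/\eta^2$. At
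all other points, Lemma \ref{lem:algebra}(d) gives $|g-\sigma|\le2\eta\sigma$ for
every rotation of $X$. The numbers $g/2$ are the values of the support function of
the convex set $W(X)$, so $X$ is $\eta$-circular. Finally, $125\pi<400$.
\end{proof}

\section{Examples} \label{examples}

\subsection{Bidiagonal Matrices}
Let $n\ge2$, and let $\lambda_1,\ldots,\lambda_n$ be any points of a region
$\Omega$, not necessarily distinct. For $t>0$, let $A_t$ be the upper bidiagonal
matrix with these diagonal entries and with all superdiagonal entries equal to
$t$. Its minimal polynomial has degree $n$.

\begin{theorem} \label{thm:sharp}
\begin{enumerate}
\item[(a)] For the matrices $A_t$, as $t\to\infty$, we have $K_C\to\infty$,
${\cal E}\to0$, and $K_C-\rho\to n-2$. The error in (\ref{introformula}) tends to
$2-n$.
\item[(b)] If $\Omega$ is convex, the supremum of $K_C-\rho$ over $n$ by $n$
matrices with eigenvalues $\lambda_1,\ldots,\lambda_n$ lies between
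$\max(K_N,n)-2$ and $K_N+14n$.
\item[(c)] If $\bd$ is of class $C^2$, the supremum of the left side of
(\ref{formula}) over $n$ by $n$ matrices with spectrum in $\Omega$ lies between
$nV$ and $CnV$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $j\le k$, the $(j,k)$ entry of $P(z)$ is
$t^{k-j}\prod_{l\notin[j,k]}(z-\lambda_l)$, and the entries with $j>k$ vanish. The
$(1,n)$ entry is the constant $t^{n-1}$. All other entries and their derivatives
are $O(t^{n-2})$ on $\bd$. Thus, uniformly on $\bd$, $\sigma$ is of exact order
$t^{n-1}$ and
\[
\|X^2-bX\|=\|P'(\zeta)\|/|q(\zeta)|=O(t^{n-2}).
\]
By (\ref{othera}), $a=b+O(1/t)$ and $\beta=O(1/t)$. Lemma \ref{lem:algebra}(d)
then gives $g=\sigma-\re b+O(1/t)$. Also $\sqrt{\sigma^2-d^{-2}}=\sigma+O(1/t)$.
It follows that
\begin{equation}
\lmin+\frac{\sigma}{2\pi}\quad\mbox{and}\quad
\lmin+\frac{1}{2\pi}\sqrt{\sigma^2-d^{-2}}
\quad\mbox{both tend uniformly to}\quad\frac12\sum_{j=1}^n\mu(\zeta,\lambda_j).
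\label{limit}
\end{equation}
The limit has integral $n$, which proves (a).

For (b), the upper bound is Theorem \ref{thm:lower}, and (a) gives the lower bound
$n-2$. The diagonal matrix with the given eigenvalues has $K_C=K_N$, and it has
$\rho\le2$ because its numerical range lies in $\Omega$.

For (c), put $H(\xi)=\frac12\int_{\bd}|\mu(\zeta,\xi)|\,ds$. If all $\lambda_j$
equal $\xi\in\Omega$, then by (\ref{limit}) the left side of (\ref{formula}) tends
to $nH(\xi)$. It remains to show that $\sup_\Omega H=V$. The function $H$ is
subharmonic off $\bd$ and tends to zero at infinity. If $\xi$ is at a small
distance $h$ from $\bd$, the $C^2$ assumption gives
\[
\pi|\mu(\zeta,\xi)|=\frac{h}{|\zeta-\xi|^2}+O(1)
\]
uniformly on $\bd$. As $\xi$ tends to $\zeta_0\in\bd$ from either side, the first
term converges weakly to a point mass $\pi$ at $\zeta_0$. The remainder is bounded
and converges to $\pi|\mu(\zeta,\zeta_0)|$ for $\zeta\ne\zeta_0$. Thus $H(\xi)$
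tends to $\frac12+H(\zeta_0)$ from both sides, and the maximum principle gives
$V=\frac12+\sup_{\bd}H=\sup_\Omega H$.
\end{proof}

For large $t$ the resolvent of $A_t$ is nearly of rank one on $\bd$, with almost
orthogonal singular vectors. Part (a) shows that the approximation
$\rho\approx K_C+2$ of \cite{CG26} then becomes $\rho=K_C+2-n+o(1)$. On the other
hand, rank one structure is not needed for $\rho$ to be close to $K_C$. Replacing
$A$ by $A\oplus A$ changes neither constant, and makes the two largest singular
values of the resolvent equal everywhere.

\subsection{A Jordan Block near the Boundary}
Corollary \ref{cor:ratio} shows that passing from $K_{GW}$ to $\rho$ gains a
factor of $2$ in the highly nonnormal limit. On a region with $C^2$ boundary, no
valid bound can gain a larger factor for all matrices in that limit.

To see this, take $n=2$ and $\lambda_1=\lambda_2=\xi$, where $\xi\in\Omega$ lies
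at a small distance $h$ from $\bd$. As $t\to\infty$, both $K_C/t$ and $\rho/t$
tend to $\frac{1}{2\pi}\int_{\bd}|\zeta-\xi|^{-2}ds$, which is asymptotic to
$1/(2h)$ as $h\to0$. There is a fixed $T>0$ such that a disk of radius $T$ outside
$\Omega$ touches $\bd$ at the point nearest to $\xi$. Let $f$ be a M\"obius map of
the exterior of this disk onto the unit disk, with $f(\xi)=0$. Then
$\sup_\Omega|f|\le1$ and
\[
\|f(A_t)\|=t|f'(\xi)|=\frac{tT}{h(2T+h)} .
\]
Letting first $t\to\infty$ and then $h\to0$, we find that the ratio of the optimal
$K$ to $\rho$ tends to $1$.

\subsection{Block Diagonal Matrices}
Equality holds in (\ref{area1}) for a normal matrix when $\epsilon$ is less than
half the smallest distance between distinct eigenvalues.

For the second estimate in Theorem \ref{thm:area}, let $n$ be even and
$0<\eta<\frac14$. Take a direct sum of $2$ by $2$ blocks with $n$ distinct
eigenvalues, each of condition number $1/(4\eta)$. Near an eigenvalue $\lambda$,
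\[
R(\zeta)=\frac{xy^*}{(\zeta-\lambda)\,y^*x}+O(1),
\]
where $x$ and $y$ are unit right and left eigenvectors and $|y^*x|=4\eta$. By the
elliptical range theorem, $w(xy^*)=\frac12+2\eta$. For small $\epsilon$ the
resolvent therefore fails to be $\eta$-circular throughout
$\Lambda_\epsilon\setminus\Sp(A)$, a set whose area is asymptotic to
$\pi n\epsilon^2/(16\eta^2)$. Thus the order $n\epsilon^2/\eta^2$ cannot be
improved.

\section{Summary and Concluding Remarks} \label{summary}
Up to an error of order $nV$, the double layer constant $\rho$ is determined by
the resolvent norm and the distance to the spectrum along $\bd$. It can be a small
fraction of the Cauchy constant only if the latter is $O(K_N+nV)$. Otherwise
$\rho$ is close to $K_C$ and $K_{GW}$ is close to $2K_C$. This agrees with the
values of $K_{GW}$ and $K_C$ reported in \cite{GW}: $4.20\times10^3$ and
$2.12\times10^3$ for a pseudospectrum of the Grcar matrix, and $70.44$ and $36.03$
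for powers of the \texttt{transient\_demo} matrix. Our absolute constants are too
large, however, to predict those particular ratios accurately.

The lower bound concerns constants obtained by adding a scalar function to the
double layer kernel. It does not bound the optimal $K$, nor the supremum $c_2$ of
\cite{CG} for which $\hat c_2$ is an estimate. A method that does substantially
better when $K_C$ is much larger than $K_N+nV$ must use more than the smallest
eigenvalue of the kernel on $\bd$.

We have not found the best constants. For convex regions, the best coefficient of
$n$ in Theorem \ref{thm:lower} lies between $1$ and $14$, and it would be
interesting to know whether it is $1$. For nonconvex regions, we have shown that
the factor $V$ is needed in Theorem \ref{thm:formula}, but not that it is needed
in Theorem \ref{thm:lower}.

\begin{thebibliography}{99}

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, {\em Sharp extensions of Bernstein's
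inequality to rational spaces}, Mathematika, 43 (1996), pp.~413--423.

\bibitem{BLO} J.~V.~Burke, A.~S.~Lewis, and M.~L.~Overton, {\em Optimization and
pseudospectra, with applications to robust stability}, SIAM J.~Matrix
Anal.~Appl., 25 (2003), pp.~80--104.

\bibitem{CGL} T.~Caldwell, A.~Greenbaum, and K.~Li, {\em Some extensions of the
Crouzeix--Palencia result}, SIAM J.~Matrix Anal.~Appl., 39 (2018), pp.~769--780.

\bibitem{CG} M.~Crouzeix and A.~Greenbaum, {\em Spectral sets: numerical range and
beyond}, SIAM J.~Matrix Anal.~Appl., 40 (2019), pp.~1087--1101.

\bibitem{CG26} M.~Crouzeix and A.~Greenbaum, {\em Update to: Spectral sets:
numerical range and beyond}, arXiv:2609.22460, 2026.

\bibitem{CP} M.~Crouzeix and C.~Palencia, {\em The numerical range is a
$(1+\sqrt2)$-spectral set}, SIAM J.~Matrix Anal.~Appl., 38 (2017), pp.~649--655.

\bibitem{DS} E.~B.~Davies and B.~Simon, {\em Eigenvalue estimates for non-normal
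matrices and the zeros of random orthogonal polynomials on the unit circle},
J.~Approx.~Theory, 141 (2006), pp.~189--213.

\bibitem{GKS} A.~Greenbaum, F.~Kyanfar, and A.~Salemi, {\em When is the resolvent
like a rank one matrix?}, SIAM J.~Matrix Anal.~Appl., 47 (2026), pp.~1326--1348.

\bibitem{GW} A.~Greenbaum and N.~Wellen, {\em Comparison of $K$-spectral set
bounds on norms of functions of a matrix or operator}, Linear Algebra Appl., 694
(2024), pp.~52--77. Section and figure numbers refer to arXiv:2302.05535.

\bibitem{HK} W.~K.~Hayman and P.~B.~Kennedy, {\em Subharmonic Functions, Vol.~I},
Academic Press, London, 1976.

\bibitem{Jin} S.~Jin, {\em The numerical range is a 2-spectral set}, Preprints
202607.1919, 2026.

\bibitem{Kittaneh} F.~Kittaneh, {\em A numerical radius inequality and an estimate
for the numerical radius of the Frobenius companion matrix}, Studia Math., 158
(2003), pp.~11--17.

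\bibitem{LS} E.~Lorist and F.~L.~Schwenninger, {\em A solution to Crouzeix's
conjecture}, arXiv:2608.03841, 2026.

\bibitem{Spijker} M.~N.~Spijker, {\em On a conjecture by LeVeque and Trefethen
related to the Kreiss matrix theorem}, BIT, 31 (1991), pp.~551--555.

\bibitem{TW} S.-H.~Tso and P.~Y.~Wu, {\em Matricial ranges of quadratic
operators}, Rocky Mountain J.~Math., 29 (1999), pp.~1139--1152.

\bibitem{WT} E.~Wegert and L.~N.~Trefethen, {\em From the Buffon needle problem to
the Kreiss matrix theorem}, Amer.~Math.~Monthly, 101 (1994), pp.~132--139.

\end{thebibliography}

\end{document}
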